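# Permissive planning with real-valued parameters: finding a near-best bias from one attempt per problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A permissive planner adjusts its bias until its plans work in the real world. The guarantee of DeJong and Bennett for this process rests on blind sampling and does not cover schemata with real-valued parameters. This paper supplies a guarantee for any fixed number $d$ of such parameters. We assume that each problem succeeds on a convex set of parameter values. We also assume that a failure is explained by a sound linear correction whose size is understated by at most a factor $\kappa$. Each problem is attempted only once. The overall failure rate need not be convex or unimodal, and the best bias may fail on most problems.

We prove that a number of executions polynomial in $\kappa$, $1/\varepsilon$ and $\log(1/\rho)$ suffices to come within $\varepsilon$ of the best failure rate attainable with safety margin $\rho$. Consequently, if adequate biases fill a fraction $p$ of the bias space, the cost of permissive planning is polynomial in $\log(1/p)$ rather than in $1/p$. The bound grows as $\kappa^d$, up to logarithmic factors, and this exponent is optimal for $\kappa\le 1/\rho$ and $\varepsilon<1/(2d)$. The exponent of $1/\varepsilon$ must grow with $d$. The results bound executions, not computation.

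*Keywords:* Planning; Learning; Planning bias; Failure diagnosis; Chance constraints; Sample complexity

## 1. Introduction

A failed plan ought to count as evidence against many plans that were never tried. We ask how far this can be pushed when no plan always works and no problem comes twice.

The question arises in the work of DeJong and Bennett [8]. Their *permissive planner* keeps its imperfect domain theory and searches for a bias under which its plans tend to succeed. Their algorithm SSPP either finds an adequate schema or reports that there is none. Its cost is polynomial in $1/p_{\min}$, where $p_{\min}$ bounds below the chance of generating any particular schema. They point out that real-valued parameters make $p_{\min}$ vanish. Their robot therefore diagnoses each failure and discards whole ranges of parameter values. No analogue of their theorem is proved for that procedure.

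To see the difficulty, consider a potter choosing a kiln temperature and a firing time. Each pot comes out well on some convex range of settings. The range varies with properties of the clay that the potter cannot see. A spoiled pot is informative: it may show that at least twenty more degrees were needed. But the next pot may need a cooler kiln, and no pot can be fired again. The fraction of pots spoiled can have many narrow local minima as a function of the setting. Obeying every diagnosis soon excludes all settings. Averaging the diagnoses can lead to a compromise that spoils every pot.

We show that the potter can nevertheless find a setting that is nearly best overall. For a fixed number of parameters, the cost is polylogarithmic in the precision required. Besides convexity, we need only that a diagnosis be sound and convey the order of magnitude of the miss.

Earlier approaches fall into three groups. The first tests candidates in isolation, as SSPP does. It assumes nothing about the world, but locating a region of width $\rho$ in $d$ dimensions costs on the order of $\rho^{-d}$ trials.

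The second uses each reply to cut away part of the space. It includes cutting-plane methods [2,18], stochastic quasi-convex optimization [11] and search with unreliable feedback [9]. These methods need a suitably unimodal objective, or a target with which most replies agree. Neither is available here.

The third is chance-constrained optimization. One draws a sample of convex constraints and satisfies as many as possible [5,14,16]. This handles a multimodal failure rate, but each sampled constraint must be known in full or be open to repeated queries. For a planner, that means modeling the real world or replaying a problem at will. One can instead minimize a convex surrogate [17], whose minimizer need not have a nearly optimal failure rate.

To our knowledge, no previous method obtains a global guarantee from one execution per problem at polylogarithmic cost. The reason it is possible is a structural fact, Theorem 8. For every distribution of the problems we consider, there is a short list of biases such that *every* candidate has a proxy on the list. Except with small probability, a failure of the proxy comes with a diagnosis that also counts against the candidate.

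We first give the model and show that arbitrarily weak diagnoses are useless. We then prove the positive result and examine its dependence on the number of parameters. Proofs are in the appendix.

## 2. A model of parameterized schemata

Consider one schema with $d$ real parameters. Its bias space is $B=[0,1]^d$, with the Euclidean metric. Problems are drawn independently from a fixed unknown distribution.

In one *execution* the learner chooses $\theta\in B$, and the schema is run with these parameters on a fresh problem. The learner sees whether the plan failed. If it did, the learner also receives a *diagnosis*, which is an affine function $\ell:\mathbb R^d\to\mathbb R$. The outcome and the diagnosis are determined by the problem and $\theta$. Nothing else about the problem is observed. We write $f(\theta)$ for the probability of failure at $\theta$.

**Definition 1.** Let $\kappa\ge1$. A problem $P$ is *$\kappa$-regular* if there is a convex 1-Lipschitz function $g_P:B\to\mathbb R$, its *miss function*, with the following properties:

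- the execution at $\theta$ fails exactly when $g_P(\theta)>0$;
- the diagnosis $\ell$ of such a failure is 1-Lipschitz and satisfies

$$\ell\le g_P \text{ on } B,\qquad \ell(\theta)\ge g_P(\theta)/\kappa. \tag{1}$$

The first inequality says that the diagnosis is sound. The second says that it accounts for at least a $1/\kappa$ share of the miss. For example, $g_P$ might be the largest violation among any number of linear clearance conditions, and $\ell$ any condition whose violation is within a factor $\kappa$ of the largest. A tangent to $g_P$ has $\kappa=1$.

We fix a miss function for each regular problem. The qualification problem suggests that not every problem will be regular, so we let $\xi$ denote the probability of an irregular one. On irregular problems the outcomes and diagnoses are arbitrary.

A bias that works at just one point of a continuum cannot be expected to be found. We therefore compete with biases that succeed with some margin, which may be exponentially small.

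**Definition 2.** For $0<\rho\le1$, the *best failure rate at margin $\rho$* is

$$\eta_\rho=\inf_{x\in B}\Pr[\,P\text{ is irregular or } g_P(x)>-\rho\,].$$

The learner is given $d$, $\kappa$, $\rho$, a tolerance $\varepsilon\in(0,1]$ and a confidence parameter $\delta\in(0,1)$. It is not given $\eta_\rho$ or $\xi$. Throughout,

$$L=\log_2(2\kappa/\rho),$$

and $C_d$ denotes a constant depending only on $d$, possibly different at each occurrence.

## 3. Soundness alone is not enough

One might hope that it suffices to be told a sound direction in which to move. This corresponds to letting $\kappa$ grow without bound.

**Theorem 3.** *Let $\varepsilon<1/(2d)$. Suppose a learner makes at most $q$ executions and, for every distribution of $\kappa$-regular problems, outputs $\theta$ with $f(\theta)\le\eta_\rho+\varepsilon$ with probability at least $2/3$. Then*

$$q\ \ge\ \frac23\left\lfloor\frac1{3\rho+6/\kappa}\right\rfloor^{d}-1 .$$

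For $\kappa\ge1/\rho$ this is of order $\rho^{-d}$, the cost of blind search. Each diagnosis in the proof is correct for its own problem. The trouble is that diagnoses from different problems cancel, so that their distribution reveals nothing.

## 4. With graded diagnoses, permissive planning is tractable

As in [8], tractability refers to the number of problems consumed. Our main result is the following. Algorithm PROXY is given in Section 4.3.

**Theorem 4.** *For every distribution of problems, with probability at least $1-\delta$, algorithm PROXY outputs a bias $\theta$ with*

$$f(\theta)\le\eta_\rho+\xi+\varepsilon .$$

*It attempts each problem once and makes at most*

$$C_d\,\kappa^d\,(L/\varepsilon)^{e(d)}\ln^2(2/\delta)$$

*executions, where $e(d)=d(d+1)(d+2)/3+d+2$.*

When all problems are regular, the bias is within $\varepsilon$ of the best at margin $\rho$. By Theorem 3, the exponent of $\kappa$ cannot be lowered.

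**Definition 5.** A diagnosis $\ell$ *condemns* a bias $a$ if $\ell(a)>-\rho/2$. A problem is *silent on $(\theta,a)$* if its execution at $\theta$ fails and the diagnosis does not condemn $a$.

A bias near the best one is condemned with probability at most $\eta_\rho$, wherever we execute. Suppose that each candidate $a$ has a proxy $\theta$ for which silence on $(\theta,a)$ is rare. Then either $\theta$ is itself a good bias, or executing $\theta$ condemns $a$ too often for $a$ to be the best. The task is to serve all candidates with few proxies.

### 4.1. Anchors

We would like to divide the space into a few cells on which most miss functions are nearly constant. This is impossible: a single curved level set may pass through a great many cells. A one-sided substitute does exist. Each cell can be given an *anchor*, possibly outside the cell, where most miss functions are about as low as they are anywhere in the cell.

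For the next two lemmas, let $h$ be a random continuous convex function on $B$ with a finitely supported distribution. Let $\mathcal L$ be a set of $n\ge1$ real numbers, called *levels*, and let $0<\zeta\le1$. All simplices are closed.

**Lemma 6.** *Every simplex $S\subseteq B$ of dimension $k\ge1$ is a union of at most $C_d(n/\zeta)^{k(k+1)}$ simplices $\Delta$ of dimension $k$, each having an anchor $c\in S$ with the following property. With probability at least $1-\zeta$,*

$$\min_\Delta h<t\ \Longrightarrow\ h(c)<t\qquad\text{for all } t\in\mathcal L. \tag{2}$$

The proof combines the cutting lemma [7,15] with Kalai's fractional Helly theorem [13]. The one-sided approximants of Bukh and Nivasch [4] are an earlier instance of the principle that convex sets can be approximated from one side when they cannot be from both.

### 4.2. Sliding to a proxy

Move a candidate a short way toward its anchor. If a linear estimate of the miss fell steeply from the new point back to the candidate, it would rise steeply toward the anchor. That would contradict (2). So the move loses little information about the candidate.

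We stop the move at one of a few walls. The point now lies in a simplex of lower dimension, and we repeat the construction there. After at most $d$ moves it reaches one of finitely many points. Later moves never leave earlier cells, so all the earlier anchors remain valid.

**Lemma 7.** *Let $0<\sigma,\tau\le1$ and $U=\lceil\log_{1+\sigma}(2\sqrt d/\tau)\rceil$. For every simplex $S\subseteq B$ of dimension $k\ge0$ there is a map $F:S\to S$, taking at most*

$$(C_dU)^k(n/\zeta)^{k(k+1)(k+2)/3}$$

*values, with the following property. For each $a\in S$, with probability at least $1-k\zeta$,*

$$t-m(a)\le(1+\sigma)^k\bigl(t-m(F(a))+\tau\bigr) \tag{3}$$

*for every level $t>h(F(a))$ and every 1-Lipschitz affine $m$ with $m\le h$ on $B$.*

From now on let $\tau=\rho/(8\kappa)$. Let $X$ be the set of points of $B$ whose coordinates are multiples of $1/\lceil\sqrt d/\tau\rceil$. Every point of $B$ is within $\tau$ of $X$, and $\ln|X|\le C_dL$.

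**Theorem 8.** *For $0<\varepsilon\le1$ and every finitely supported distribution of $\kappa$-regular problems, there is a map $T:X\to X$ taking at most*

$$M(\varepsilon)=C_d(\kappa L)^d(L/\varepsilon)^{d(d+1)(d+2)/3}$$

*values such that, for every $a\in X$, the probability of silence on $(T(a),a)$ is at most $\varepsilon$.*

### 4.3. The algorithm

The map in Theorem 8 depends on the distribution of problems, which the learner does not know. The minimax theorem removes this dependence, at the price of averaging over candidates.

**Lemma 9.** *For every probability distribution $\mu$ on $X$ there is a distribution $\Pi(\mu,\varepsilon)$ over maps $T:X\to X$ with at most $M(\varepsilon)$ values such that, for every $\kappa$-regular problem $P$,*

$$\Pr_{T\sim\Pi(\mu,\varepsilon),\ a\sim\mu}[\,P\text{ is silent on }(T(a),a)\,]\le\varepsilon .$$

**Algorithm PROXY**$(\kappa,\rho,\varepsilon,\delta)$.

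1. Set $R=\lceil113\,\varepsilon^{-2}\ln(2|X|/\delta)\rceil$ and $\nu=\sqrt{8\ln|X|/R}$. Let $\mu_1$ be uniform on $X$.
2. For $i=1,\dots,R$:
   - Draw $T_i\sim\Pi(\mu_i,\varepsilon/5)$ and, independently, $a_i\sim\mu_i$. Nominate $\theta_i=T_i(a_i)$.
   - Execute each value of $T_i$ once, on a fresh problem.
   - For $a\in X$, set $z_i(a)=1$ if the execution at $T_i(a)$ failed and condemned $a$. Otherwise set $z_i(a)=0$.
   - Set $\mu_{i+1}(a)$ proportional to $\mu_i(a)e^{-\nu z_i(a)}$.
3. Execute each nominee on $\lceil13\,\varepsilon^{-2}\ln(4R/\delta)\rceil$ fresh problems. Output one with the fewest failures.

Informally, the weights move toward candidates that are seldom condemned. Since silence is rare, the proxies of those candidates seldom fail.

Several ingredients are borrowed. The update is the exponential weights rule [6]. Turning short certificates into a learner goes back to query learning [12], and solving a game at each round is standard in interactive decision making [10]. Alon and Kleitman [1] combined fractional Helly theorems with duality. Evaluating a candidate at a point displaced toward a core is a feature of kernel methods for convex bandits [3], where the expected loss is convex.

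### 4.4. Restricted permissive planning

We now return to the terms of [8]. A plan that works earns $\alpha$, declining to plan earns $\beta$, and a plan that fails earns $\gamma$, where $\gamma\le\beta\le0<\alpha$. The *adequacy* $A(\theta)$ is the expected reward, and $T_a$ is the adequacy required.

Suppose that whether the schema offers a plan does not depend on $\theta$. Suppose also that each problem $P$ for which it does has a compact convex set $E_P\subseteq B$ of successful parameter values.

We call the diagnoses *$\kappa$-deep* if a failure at $\theta$ yields a unit vector $v$ and a number $s$ such that

$$\langle v,x-\theta\rangle\le-s\ \text{ for all }x\in E_P,\qquad s\ge\operatorname{dist}(\theta,E_P)/\kappa .$$

Such a diagnosis says: move at least $s$ against $v$. If $E_P$ is empty, the diagnosis says so.

**Theorem 10.** *Fix $d$, make the two suppositions above, and let the diagnoses be $\kappa$-deep. For every $p\in(0,1]$ there is a procedure that either adopts a bias or refuses, and that with probability at least $1-\delta$ has the following properties:*

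- *any bias it adopts has adequacy at least $T_a-\varepsilon$;*
- *it adopts a bias whenever those of adequacy at least $T_a+\varepsilon$ have volume at least $p$.*

*It attempts each problem once. The number of problems is polynomial in $\kappa$, $(\alpha-\gamma)/\varepsilon$, $\log(1/p)$ and $\log(1/\delta)$.*

Here $p$ is the chance that a blind probe is adequate, the role played by $p_{\min}\Theta$ in Lemma 11 of [8]. It now enters only through its logarithm. The threshold $T_a$ is unrestricted.

## 5. The bias space complexity

The degree of the polynomial in Theorem 4 increases with $d$. Some increase is unavoidable, even with exact tangents as diagnoses.

**Theorem 11.** *Let $d\ge4$, $\varepsilon\le1/16$ and $\rho\le\varepsilon^2/d$. Suppose a learner makes at most $q$ executions and, for every distribution of 1-regular problems, outputs $\theta$ with $f(\theta)\le\eta_\rho+\varepsilon$ with probability at least $2/3$. Then*

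$$q\ \ge\ \frac23\left(\frac1{8\varepsilon}\right)^{\lfloor d/4\rfloor}-1 .$$

Thus refining the values that a parameter can take is cheap, while adding parameters is expensive in the worst case.

## 6. Summary and conclusions

For a fixed number of real parameters and convex miss functions, diagnosis can replace blind sampling in permissive planning. The learner comes within $\varepsilon$ of the best bias at margin $\rho$, at a cost polylogarithmic in $1/\rho$.

The result has three strengths. (1) The guarantee is global, although the failure rate is multimodal. (2) No problem is repeated and no miss function is ever learned. (3) Problems that violate the assumptions cost at most twice their probability, whatever the dimension.

It also has three limitations. (1) The algorithm stores weights on a fine grid and solves a very large finite game. We do not know whether polynomial running time is possible. (2) The exponent of $1/\varepsilon$ is located only between $\lfloor d/4\rfloor$ and $O(d^3)$. (3) The diagnoses must carry a rough magnitude, which the purely qualitative diagnoses of [8] do not.

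Theorem 3 shows that the last requirement cannot simply be dropped. It leaves open whether directions without magnitudes suffice when they are always true gradient directions of the miss function.

## Appendix A. Proofs of lemmas and theorems

We use three published results.

**Cutting lemma** [7,15]. Given finitely many weighted hyperplanes in $\mathbb R^k$ and $r\ge1$, the space can be divided into at most $C_kr^k$ possibly unbounded simplices such that the interior of each is met by at most a $1/r$ fraction of the total weight.

**Fractional Helly theorem** [13]. Let $\mathcal K$ be a finite family of at least $k+1$ convex sets in $\mathbb R^k$, repetitions allowed. If at most a fraction $b$ of its $(k+1)$-element subfamilies have empty intersection, then some point lies in all but at most a fraction $b^{1/(k+1)}$ of its members. By repeating sets and passing to the limit, the same holds for a finitely supported random convex set, with subfamilies replaced by $k+1$ independent copies.

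**Exponential weights** [6, Theorem 2.2]. For any $z_1,\dots,z_R:X\to[0,1]$, the weights in PROXY satisfy

$$\sum_i\langle\mu_i,z_i\rangle\le\min_{a\in X}\sum_iz_i(a)+\sqrt{(R/2)\ln|X|}.$$

Both lower bounds use the following standard observation.

**Hiding argument.** Let $z$ be a uniformly random index of a finite family of worlds. Suppose that each $\theta$ *exposes* at most a fraction $1/N$ of the indices. Suppose also that at any $\theta$ not exposing $z$, the reply in world $z$ follows a reference distribution depending only on $\theta$, and $\theta$ is an unacceptable output in world $z$.

Run the learner against the reference replies. Its queries and its output are then independent of $z$, so one of them exposes $z$ with probability at most $(q+1)/N$. Couple this run with the run in world $z$ until the first exposure. If there is none, the two runs agree and the output is unacceptable. Success probability $2/3$ in every world therefore requires $q\ge2N/3-1$.

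**Proof of Theorem 3.** Put $w=\rho+2/\kappa$ and $N=\lfloor1/(3w)\rfloor^d$. We may assume $N\ge1$, so $\kappa\ge6$. Let $z$ range over $N$ points of $B$ on a grid of spacing $3w$. Say that $\theta$ exposes $z$ if $\|\theta-z\|_\infty\le w$. Each $\theta$ exposes at most one $z$.

List the signed coordinate vectors as $v_0,\dots,v_{2d-1}$, with indices taken modulo $2d$. World $z$ has $2d$ equally likely problems $P_0,\dots,P_{2d-1}$. The miss function of $P_0$ is $\|x-z\|_\infty-\rho$. The others have constant miss function $2$.

At an exposing point, failures are diagnosed by tangents. At any other $\theta$ all the problems fail. There, let $i$ be the first index with $\langle v_i,\theta-z\rangle=\|\theta-z\|_\infty$, and let $P_j$ report

$$\ell(x)=2/\kappa+\langle v_{i+j},x-\theta\rangle .$$

These reports satisfy (1). For $j\ge1$ we have $\ell\le2/\kappa+1\le2$ on $B$. For $j=0$,

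$$\ell(x)=2/\kappa+\langle v_i,x-z\rangle-\|\theta-z\|_\infty\le\|x-z\|_\infty-\rho .$$

In both cases the miss is at most $2$ and $\ell(\theta)=2/\kappa$.

At a non-exposing point the reported direction is uniform, whatever $z$ is, and $f=1$. But $\eta_\rho\le1-1/(2d)$, as witnessed by $z$. The hiding argument applies. □

**Proof of Lemma 6.** Work in the affine hull of $S$, identified with $\mathbb R^k$. Choose a level $t$ uniformly and independently of $h$, and set

$$K=\{x\in\operatorname{int}S:h(x)<t\}.$$

This is a finitely supported random open convex set.

Consider nonempty values $K_0,\dots,K_k$ of $K$ with empty intersection. We enlarge them one at a time, keeping the intersection empty. If the other sets already have empty intersection, replace the current set by $\mathbb R^k$. Otherwise, by separation, replace it by an open halfspace that contains it and is disjoint from their intersection.

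This produces at most $k+1$ boundary hyperplanes. Any open convex set that meets all of $K_0,\dots,K_k$ meets one of these hyperplanes. For if not, it would lie inside every enlarged set, and those have no common point.

Give each of these hyperplanes a weight equal to the probability of the tuple under $k+1$ independent draws of $K$. Do this for every such tuple. The total weight is at most $k+1$. Apply the cutting lemma with

$$r=(k+1)(n/\zeta)^{k+1}.$$

Intersect the cells with $S$ and triangulate the full-dimensional intersections. This covers $S$ by at most $C_d(n/\zeta)^{k(k+1)}$ simplices $\Delta$. For each $\Delta$,

$$\Pr[\,K_0,\dots,K_k\text{ all meet }\operatorname{int}\Delta\text{ and have empty intersection}\,]\le(\zeta/n)^{k+1}.$$

Let $\omega$ be the probability that $K$ meets $\operatorname{int}\Delta$. If $\omega\le\zeta/n$, take any $c\in S$. Otherwise condition $K$ on meeting $\operatorname{int}\Delta$. Then $k+1$ independent copies have empty intersection with probability at most $(\zeta/(n\omega))^{k+1}$. The fractional Helly theorem gives a point $c$ that is missed with conditional probability at most $\zeta/(n\omega)<1$. In particular $c\in S$. In both cases,

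$$\Pr[\,K\text{ meets }\operatorname{int}\Delta\text{ and }c\notin K\,]\le\zeta/n .$$

By continuity, $\min_\Delta h<t$ implies that $K$ meets $\operatorname{int}\Delta$. Since $t$ is uniform among $n$ levels, the probability that (2) fails at some level is at most $\zeta$. □

**Proof of Lemma 7.** The bracket in (3) is positive, because $m(F(a))\le h(F(a))<t$. We use induction on $k$. For $k=0$ take the identity map.

Let $k\ge1$. Apply Lemma 6, and assign each $a\in S$ to one simplex $\Delta$ containing it. Fix $\Delta$, with anchor $c$. Put $r_u=(1+\sigma)^{-u}$ for $0\le u\le U$.

The *walls* of $\Delta$ are its facets and its nonempty intersections with the hyperplanes

$$x_j=c_j\pm r_u\qquad(1\le j\le d,\ 0\le u\le U).$$

None of these hyperplanes contains $c$, which lies in the affine hull of $\Delta$. Hence every wall has dimension less than $k$. Triangulating the walls gives at most $C_dU$ simplices $W\subseteq\Delta$. By induction each has a map $F_W:W\to W$.

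Let $a$ be assigned to $\Delta$, and put $D=\|a-c\|_\infty\le1$.

*Case 1: $D\le r_U$.* All points of $\Delta$ satisfying this inequality are within $2\sqrt d\,r_U\le\tau$ of one another. Let $F(a)$ be one fixed such point. Then $m(a)\ge m(F(a))-\tau$, which gives (3).

*Case 2: $D>r_U$.* Let $r_u$ be the largest radius not exceeding $D$, so that $D/r_u\le1+\sigma$. Move from $a$ straight toward $c$. Stop when the maximum-norm distance to $c$ equals $r_u$, or at the last point of $\Delta$ if that comes first. The stopping point

$$a'=(1-\lambda)a+\lambda c$$

lies in a wall simplex $W$, and $1\le1/(1-\lambda)\le1+\sigma$. Define $F(a)=F_W(a')$. This point lies in $\Delta$.

With probability at least $1-k\zeta$, both (2) for $\Delta$ and the inductive conclusion for $a'$ hold. Assume they do, and let $t$ and $m$ be as in the statement. Since $F(a)\in\Delta$ and $h(F(a))<t$, property (2) gives $m(c)\le h(c)<t$. Therefore

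$$t-m(a')=(1-\lambda)(t-m(a))+\lambda(t-m(c))\ge(1-\lambda)(t-m(a)).$$

By induction the left side is at most $(1+\sigma)^{k-1}(t-m(F(a))+\tau)$. Dividing by $1-\lambda$ gives (3).

Finally, this step multiplies the bound on the number of values by at most $C_dU(n/\zeta)^{k(k+1)}$. The stated count follows from $\sum_{j=1}^kj(j+1)=k(k+1)(k+2)/3$. □

**Proof of Theorem 8.** Take

$$h=g_P+\rho/2,\qquad \zeta=\varepsilon/d,\qquad \sigma=1/(8d\kappa),\qquad\tau=\rho/(8\kappa).$$

Let the levels be $\rho,2\rho,4\rho,\dots$, ending with the first that exceeds $\kappa\sqrt d+1$. Then $n\le C_dL$ and $U\le C_d\kappa L$.

Divide $B$ into $d!$ simplices, assign each point to one containing it, and apply Lemma 7 to each. This gives a map $F:B\to B$ with at most $M(\varepsilon)$ values. Round each value to a nearest point of $X$, and call the resulting map $T$.

Fix $a\in X$ and put $\theta=T(a)$. With probability at least $1-\varepsilon$, the conclusion of Lemma 7 holds for $a$. We show that the problem is then not silent on $(\theta,a)$.

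Suppose that $\theta$ fails with diagnosis $\ell$. Put $m=\ell+\rho/2$ and $H=h(\theta)$. Then

$$H>\rho/2,\qquad m\le h\text{ on }B,\qquad m(\theta)\ge H/\kappa .$$

We must show that $m(a)>0$. If $H>\kappa\sqrt d$, this follows because $m$ is 1-Lipschitz.

Otherwise let $t$ be the least level exceeding $H+\tau$. Then $t\le2(H+\tau)\le4H$. Since $F(a)$ is within $\tau$ of $\theta$, we have $h(F(a))<t$ and $m(F(a))\ge H/\kappa-\tau$. Also $2\tau\le H/(2\kappa)$. Hence (3) gives

$$t-m(a)\le(1+\sigma)^d\Bigl(t-\frac H{2\kappa}\Bigr)\le e^{1/(8\kappa)}\Bigl(1-\frac1{8\kappa}\Bigr)t<t .$$

So $m(a)>0$, and $a$ is condemned. □

**Proof of Lemma 9.** Each $\kappa$-regular problem determines the set $Z\subseteq X\times X$ of pairs on which it is silent. Only finitely many sets arise in this way.

Consider the finite zero-sum game in which one player picks a map $T$ with at most $M(\varepsilon)$ values and the other picks such a set $Z$. The first player pays $\mu\{a:(T(a),a)\in Z\}$.

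Any mixed strategy of the second player is induced by a finitely supported distribution of regular problems. By Theorem 8, the first player has a reply costing at most $\varepsilon$. By the minimax theorem, the first player has a mixed strategy costing at most $\varepsilon$ against every $Z$. □

**Proof of Theorem 4.** Choose $x^*\in X$ to minimize

$$\Pr[\,P\text{ is irregular or }g_P(x^*)>-\rho/2\,].$$

Every point of $B$ is within $\tau\le\rho/2$ of $X$, so this probability is at most $\eta_\rho$. A regular problem with $g_P(x^*)\le-\rho/2$ never condemns $x^*$. Writing $\mathbb E_i$ for expectation given the rounds before $i$, we obtain

$$\mathbb E_i\,z_i(x^*)\le\eta_\rho .$$

A failure at $T_i(a)$ either condemns $a$ or is silent on $(T_i(a),a)$. Thus $\mathbb E_i[f(\theta_i)-\langle\mu_i,z_i\rangle]$ is the probability that a fresh problem is silent on $(T_i(a_i),a_i)$. By Lemma 9, this is at most $\varepsilon/5+\xi$.

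The variables

$$D_i=f(\theta_i)-\langle\mu_i,z_i\rangle+z_i(x^*)$$

therefore lie in $[-1,2]$ and satisfy $\mathbb E_iD_i\le\eta_\rho+\xi+\varepsilon/5$. By the Azuma–Hoeffding inequality, their average exceeds $\eta_\rho+\xi+2\varepsilon/5$ with probability at most $\exp(-2R\varepsilon^2/225)\le\delta/2$.

The exponential weights bound gives

$$\frac1R\sum_if(\theta_i)\le\frac1R\sum_iD_i+\sqrt{\frac{\ln|X|}{2R}}\le\frac1R\sum_iD_i+\frac\varepsilon5 .$$

So with probability at least $1-\delta/2$, some nominee has failure rate at most $\eta_\rho+\xi+3\varepsilon/5$. By Hoeffding's inequality, with probability at least $1-\delta/2$ all failure frequencies in step 3 are accurate to within $\varepsilon/5$. The output then has failure rate at most $\eta_\rho+\xi+\varepsilon$.

For the count, note that $R\le C_dL\varepsilon^{-2}\ln(2/\delta)$. Step 2 makes at most $R\,M(\varepsilon/5)$ executions, which is within the stated bound. Step 3 makes at most $C_d(L/\varepsilon)^5\ln^2(2/\delta)$, and $e(d)\ge5$. □

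**Proof of Theorem 10.** If no plan is offered, count the execution as not failing and set $g_P=-1$. If $E_P$ is empty, set $g_P=\ell=1$. Otherwise let $g_P$ be the signed distance

$$g_P(x)=\max_{\|u\|=1}\Bigl(\langle u,x\rangle-\max_{y\in E_P}\langle u,y\rangle\Bigr).$$

This function is convex and 1-Lipschitz. It is nonpositive on $E_P$ and equals the distance to $E_P$ elsewhere. It is at most $-\rho$ exactly when the ball of radius $\rho$ about $x$ lies in $E_P$.

A $\kappa$-deep diagnosis gives $\ell(x)=s+\langle v,x-\theta\rangle$. Taking $u=v$ shows that $\ell\le g_P$, and $\ell(\theta)=s\ge g_P(\theta)/\kappa$. Thus every problem is $\kappa$-regular. Moreover

$$A(\theta)=A_0-(\alpha-\gamma)f(\theta)$$

for a constant $A_0$.

Put $\varepsilon_1=\min\{1,\varepsilon/(4(\alpha-\gamma))\}$ and $\rho=\varepsilon_1p/(2d)$. Run PROXY$(\kappa,\rho,\varepsilon_1,\delta/2)$ to obtain $\theta$. Estimate $A(\theta)$ to within $\varepsilon/2$, with confidence $1-\delta/2$, and adopt $\theta$ if the estimate is at least $T_a$. The first property and the bound on the number of problems follow at once.

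For the second property, suppose that $G=\{x:A(x)\ge T_a+\varepsilon\}$ has volume at least $p$. A convex body in $B$ has surface area at most $2d$, and so do its inner parallel bodies. Hence $\{x:-\rho<g_P(x)\le0\}$ has volume at most $2d\rho$ for every $P$. Averaging over $G$ gives a point $x\in G$ with

$$\Pr[-\rho<g_P(x)\le0]\le2d\rho/p=\varepsilon_1 .$$

Thus $\eta_\rho\le f(x)+\varepsilon_1$. By Theorem 4, $f(\theta)\le f(x)+2\varepsilon_1$. So $A(\theta)\ge T_a+\varepsilon/2$, and $\theta$ is adopted. □

**Proof of Theorem 11.** Put $k=\lfloor d/4\rfloor$ and $b=\lceil1/(4\varepsilon)\rceil-1$. Then

$$b\ge3,\qquad \frac1{8\varepsilon}\le b<\frac1{4\varepsilon},\qquad \rho\le\frac1{kb^2}.$$

Group $4k$ of the coordinates into $2k$ planar blocks $x^{(1)},\dots,x^{(2k)}$, and ignore the rest. Let $u_1,\dots,u_b$ be equally spaced unit vectors in the plane, and put $w_j=(\tfrac12,\tfrac12)+\tfrac12u_j$. For $j\ne j'$,

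$$\|w_j-w_{j'}\|\ge2/b>2\rho,\qquad\langle u_j,w_{j'}-w_j\rangle\le-4/b^2 .$$

For each set $I$ of $k$ blocks and each $y\in\{1,\dots,b\}^I$, define the 1-Lipschitz affine function

$$\ell_{I,y}(x)=2\rho+\frac1k\sum_{i\in I}\langle u_{y_i},x^{(i)}-w_{y_i}\rangle .$$

Fix an order on the pairs $(I,y)$.

The worlds are indexed by $z\in\{1,\dots,b\}^{2k}$. Each contains, for every block $i$ and every $j$, a *common* problem of probability $1/(4kb)$ with miss function $\|x^{(i)}-w_j\|-\rho$, diagnosed by tangents. The remaining probability $1/2$ goes to a *hidden* problem with miss function

$$g_z=\max\{\ell_{I,y}:y\ne z|_I\},$$

diagnosed by the first maximizer. All these problems are 1-regular.

Consider the point with blocks $w_{z_1},\dots,w_{z_{2k}}$. There $g_z\le2\rho-4/(kb^2)\le-\rho$, and $2k$ common problems also succeed with margin $\rho$. Hence

$$\eta_\rho\le\frac12-\frac1{2b}.$$

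For a bias $\theta$, let $(I,y)$ be the first maximizer of $\ell_{I,y}(\theta)$ among *all* pairs. Say that $\theta$ exposes $z$ if $y=z|_I$. This holds for a fraction $b^{-k}$ of the worlds. If $\theta$ does not expose $z$, then $g_z(\theta)=\ell_{I,y}(\theta)$, and the distribution of replies does not depend on $z$.

It remains to show that such a $\theta$ is unacceptable. If the hidden problem fails, then $f(\theta)\ge1/2$. If it succeeds, then every $\ell_{I,y}(\theta)$ is nonpositive. So fewer than $k$ blocks of $\theta$ are within $\rho$ of a point $w_j$, since $k$ such blocks would give a value of at least $\rho$. Fewer than $k$ common problems then succeed, and $f(\theta)\ge1/2-1/(4b)$.

In both cases $f(\theta)\ge\eta_\rho+1/(4b)>\eta_\rho+\varepsilon$. The hiding argument with $N=b^k$ completes the proof. □
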